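# When Does Random Initialization Explore? A Roughness Threshold for Sample-Then-Optimize Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sample-then-optimize* (STO) algorithms for *Bayesian optimization* (BO) train a freshly initialized *neural network* (NN) on the observations and query its maximizer. They have been analyzed as *Thompson sampling* (TS). However, when the observations are noisy and the training targets are left unperturbed, the trained network has the *square* of the posterior covariance, so this analysis does not apply. We show that the success of such algorithms depends on the roughness of the model. Consider a Matérn prior of smoothness $\nu$ on $[0,1]^d$. If $\nu\le1$, the Bayesian regret after $T$ queries in batches of size $B$ is $\widetilde O(\sqrt T+B)$. If $\nu>1$, it is $T^{1-o(1)}$ under every subpolynomial inflation of the initialization. The same failure occurs on fixed finite domains. The *neural tangent kernel* (NTK) of a deep ReLU network lies on the good side of this threshold. Consequently, the STO-BNTS algorithm of Dai et al. has regret $\widetilde O(\sqrt T+B)$ on the sphere in every dimension, even with a finite network trained by gradient descent. Finally, we show that a plain deep ensemble, whose initial function is smoother, has regret $T^{1-o(1)}$ at every constant scale.

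## 1 Introduction

BO maximizes an expensive, noisy function by fitting a surrogate and using its uncertainty to choose queries. When the surrogate is an NN, the cheapest source of uncertainty is the random initialization. Deep ensembles [14] and anchored ensembles [19] rely on it. Dai, Shu, Low and Jaillet [8] built two BO algorithms on it, STO-BNTS and STO-BNTS-Linear. Each query is the maximizer of a new model, trained with a penalty on its distance from initialization. They identify this model with a posterior sample of a *Gaussian process* (GP) whose kernel is the NTK. From this they derive regret $\widetilde O(T^{1-1/(2d)})$, after roughly $B^d$ queries of uncertainty sampling. They leave the analysis of STO-BNTS at finite width open.

However, obtaining a posterior sample in this way requires adding fresh noise to the training targets [11, 18], and the loss in [8] has no such noise. Without it, the covariance is the square of the posterior covariance [19]. After $n$ observations at one input, the estimation error there has order $n^{-1/2}$, while independently trained networks differ by only $n^{-1}$. Logarithmic inflation cannot close this gap. The question behind these algorithms is therefore still open: *can the randomness of initialization alone drive efficient exploration?*

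We show that it can, through a mechanism different from posterior sampling. A rough model may be far too confident at the optimum, but there is always a nearby input where its variance has the right order. A differentiable model lacks this protection. Our contributions are the following.

- For rough kernels, STO has Bayesian regret $\widetilde O(\sqrt T+B)$ without target noise or uncertainty sampling (Theorem 1). This covers the deep ReLU NTK and Matérn kernels with $\nu\le1$.
- The same bound holds for STO-BNTS with a deep ReLU network of polynomial width, with all layers trained by gradient descent (Theorem 2).
- The threshold $\nu=1$ is exact. For $\nu>1$ on the cube, and on fixed finite domains, the regret is nearly linear (Theorem 3).
- Removing the random tangent term from STO-BNTS gives nearly linear regret at every constant scale (Theorem 4). This proves a separation of the kind observed experimentally in [8].

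## 2 Background

**Neural Networks and Neural Tangent Kernel.** We use the network of [3], as in [8], with $L\ge2$ hidden layers of width $m$ and inputs on the unit sphere $\mathbb S^{d-1}$:
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sqrt{2/m}\,\mathrm{ReLU}(z^l),\qquad F(x;\theta)=W^{L+1}h^L .$$
All initial weights are independent standard Gaussians, and $\mathrm{ReLU}'(0)=0$. Write $s=\langle x,x'\rangle$ and
$$k_0(s)=1-\frac{\arccos s}{\pi},\qquad k_1(s)=sk_0(s)+\frac{\sqrt{1-s^2}}{\pi}.$$
Starting from $\mathcal K^0=\Theta^0=s$, set
$$\mathcal K^l=k_1(\mathcal K^{l-1}),\qquad \Theta^l=\Theta^{l-1}k_0(\mathcal K^{l-1})+\mathcal K^l .$$
At infinite width, $\mathcal K=\mathcal K^L$ is the covariance of the initial network and $\Theta=\Theta^L$ is the NTK.

**Problem Setting.** Let $k$ be a continuous kernel on a compact domain $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and features $\phi(x)=k(x,\cdot)$. Distances, nets and open balls $\mathbb B(z,r)$ refer to the metric $\rho(x,x')=\|\phi(x)-\phi(x')\|$ unless stated otherwise.

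The objective is a continuous sample $f\sim\mathcal{GP}(0,k)$. Query $x_t$ returns $y_t=f(x_t)+\zeta_t$, with independent noise $\zeta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. When $x_t$ is chosen, observations $1,\dots,\mathrm{fb}[t]$ are available. The index $\mathrm{fb}[t]$ is deterministic and satisfies $1\le t-\mathrm{fb}[t]\le B$. We write
$$f^*=\max_{\mathcal X}f,\qquad \Delta(x)=f^*-f(x),\qquad R_T=\sum_{t\le T}\Delta(x_t),$$
and study the Bayesian regret $\mathbb ER_T$ for $T\ge2$. The positive constants $c,C$ may depend on $(\mathcal X,k,\sigma)$, and hence on $d$ and $L$. The notation $\widetilde O$ also hides powers of $\log T$.

## 3 Sample-Then-Optimize without Target Noise

Given a scale $\beta_t$, STO-BNTS [8] selects $x_t$ as follows.

1. Draw independent initializations $\theta_0,\theta_0'$, and set the output layer of $\theta_0'$ to zero.
2. Form the model $M(x;\theta)=\beta_tF(x;\theta)+\beta_t\langle\nabla_\theta F(x;\theta_0),\theta_0'\rangle$.
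3. Run gradient descent from $\theta_0$ on
$$\sum_{s\le\mathrm{fb}[t]}\big(y_s-M(x_s;\theta)\big)^2+\beta_t^2\sigma^2\|\theta-\theta_0\|^2. \tag{1}$$
4. Query a maximizer of the trained function $f_t$.

We call the second summand in step 2 the *tangent term*.

**The STO rule.** At infinite width the model is linear in its parameters, and its initial function is $\beta_tg_t$ with $g_t\sim\mathcal{GP}(0,\Theta)$ [11]. Both algorithms of [8] then become the following rule, which makes sense for any kernel. Draw a fresh $g_t\sim\mathcal{GP}(0,k)$ and query a maximizer of
$$f_t=\beta_tg_t+v_t,\qquad v_t=\arg\min_{v\in\mathcal H}\sum_{s\le\mathrm{fb}[t]}\big(y_s-\beta_tg_t(x_s)-v(x_s)\big)^2+\sigma^2\|v\|^2. \tag{2}$$
Ties are broken by any measurable rule. The scales are deterministic, may depend on $T$, and satisfy $1\le\beta\le\beta_t\le\bar\beta$.

**Distribution of the acquisition function.** A subscript $t$ refers to the data available when $x_t$ is chosen. Let $\mu_t$ be the posterior mean. Let $a(x)=(\mathbf K+\sigma^2I)^{-1}\mathbf k(x)$ be the regression weights, where $\mathbf K$ is the Gram matrix of these data and $\mathbf k(x)=(k(x,x_s))_s$. Define
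$$V_t=\sum_{s\le\mathrm{fb}[t]}\phi(x_s)\otimes\phi(x_s),\qquad P_t=(I+\sigma^{-2}V_t)^{-1}.$$
Then $P_t\phi(x)=\phi(x)-\sum_sa_s(x)\phi(x_s)$, and solving (2) gives
$$f_t=\mu_t+\beta_t\xi_t,\qquad \xi_t(x)=g_t(x)-\sum_sa_s(x)g_t(x_s). \tag{3}$$
The posterior variance and the variance of $\xi_t(x)$ are, respectively,
$$\sigma_t^2(x)=\langle\phi(x),P_t\phi(x)\rangle,\qquad \tau_t^2(x)=\langle\phi(x),P_t^2\phi(x)\rangle\le\sigma_t^2(x).$$
For example, if $k(x,x)=1$ and all observations are at $x$, then $\tau_t(x)=\sigma_t^2(x)$.

## 4 Theoretical Results

### 4.1 Infinite-width NNs and Rough Kernels

**Definition 1.** The pair $(\mathcal X,k)$ is *rough with index* $\ell\ge0$ if there are constants $D,q>0$, $\kappa_0\in(0,1]$ and $r_0\in(0,1/e]$ such that:

- **(R1)** Every ball of radius $R$ is covered by $D(R/r)^q$ balls of any radius $r\le R$.
- **(R2)** For every $z\in\mathcal X$ and $0<r\le r_0$, some point lies at distance exactly $r$ from $z$. Moreover, some *bump* $b\in\mathcal H$ vanishes outside $\mathbb B(z,r)$ and satisfies $\|b\|\le1$ and $b(z)\ge\kappa_0r/\log^\ell(1/r)$.

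The bump condition says that the values of $f$ outside a ball leave an uncertainty at its center comparable to its radius. It is a form of strong local nondeterminism [4, 21].

**Proposition 1.** *The NTK $\Theta$ is rough with index $0$ on every compact connected subset of $\mathbb S^{d-1}$ with more than one point. On $[0,1]^d$, the Matérn kernel is rough with index $0$ if $\nu<1$, and with index $1/2$ if $\nu=1$.*

**Theorem 1 (Rough kernels).** *If $(\mathcal X,k)$ is rough with index $\ell$, the rule (2) satisfies*
$$\mathbb ER_T\le C(\bar\beta\log T)^C\exp\!\Big(\frac{C(\log T)^{1+4\ell}}{\beta^2}\Big)\big(\sqrt T+B\big).$$
*In particular, every polylogarithmic scale $\beta_t\ge(\log T)^{1/2+2\ell}$ gives $\mathbb ER_T=\widetilde O(\sqrt T+B)$.*

The proofs are in Appendices B and C. The main step is deterministic (Lemma 5). For every data set and every $z$, there is an $x$ with
$$\rho(x,z)+\sigma_t(x)\lesssim\tau_t(x).$$
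Take $z$ to be a maximizer of $f$. The perturbation at $x$ can then pay for both the estimation error and the loss from moving away from $z$. The other step shows that the near-optimal set of a rough GP has only polylogarithmically many distinguishable parts at each accuracy. This removes $d$ from the exponent of $T$.

The term $B$ is necessary because the first batch is chosen without data. The exponent $1/2$ cannot be lowered over the class of rough kernels. Indeed, Brownian motion plus an independent Gaussian constant is rough, and optimizing Brownian motion costs regret $\Omega(\sqrt{T/\log T})$ [25].

### 4.2 Finite-width NNs

**Theorem 2 (Finite-width NNs).** *Let $k=\Theta$, with $\mathcal X\subset\mathbb S^{d-1}$ as in Proposition 1. Let $\mathcal X_T\subset\mathcal X$ be a $1/T$-net of size polynomial in $T$. Run STO-BNTS with maximization over $\mathcal X_T$, width $m\ge T^{14}$ and scales $\sqrt{\log T}\le\beta_t\le\log^2T$. Train each network for at least $T^3$ steps of size $(\beta_tT)^{-2}$. Then, with regret measured against the maximum over $\mathcal X$,*
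$$\mathbb ER_T=\widetilde O(\sqrt T+B).$$

The proof is in Appendix D. For large $T$, the allowed scales include those prescribed in [8]. We have not optimized the width. For comparison, [8] requires width $T^{24}$ for the linearized algorithm.

### 4.3 Finite Domains and Differentiable Models

**Theorem 3 (Failure without roughness).** *Run (2) with $B=1$.*

*(a) If $\mathcal X$ is finite, has at least two points and has an invertible Gram matrix, then*
$$\mathbb ER_T\ge\frac{cT}{\bar\beta^2\log T}.$$

*(b) If $\mathcal X=[0,1]^d$ and $k$ is Matérn with $\nu>1$, then*
$$\mathbb ER_T\ge\frac{cT}{(\bar\beta\log T)^C}.$$

The proof is in Appendix E. In (a), two inputs are nearly tied, and one unlucky run of observations makes the algorithm abandon the better one. In (b), we show that two corners of the cube behave like isolated inputs. Theorems 1 and 3 together locate the threshold.

**Corollary 1.** *For a Matérn prior on $[0,1]^d$ and $B=1$, some polylogarithmic scale gives regret $\widetilde O(\sqrt T)$ if $\nu\le1$. If $\nu>1$, every choice $1\le\beta_t\le T^{o(1)}$ gives regret $T^{1-o(1)}$.*

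### 4.4 Deep Ensembles

The *Deep Ensemble* baseline of [8] omits the tangent term. At infinite width it is the rule (2) with $k=\Theta$, but with $g_t\sim\mathcal{GP}(0,\mathcal K)$.

**Theorem 4 (Deep Ensemble).** *Let $k=\Theta$, with $\mathcal X$ as in Proposition 1, and let $B=1$. For every constant scale $\beta_t=\beta$, Deep Ensemble has $\mathbb ER_T\ge T^{1-o(1)}$.*

The proof is in Appendix F. At the same scale, Theorem 1 bounds the regret of STO-BNTS by $\widetilde O(T^{1/2+C/\beta^2})$. For large constant $\beta$, the tangent term therefore lowers the regret exponent from $1$ to at most $1/2+C/\beta^2$.

### 4.5 Discussion

Theorem 3(a) applies to the NTK on any fixed finite subset of the sphere with at least two points. It shows that the bound in [8, Theorem 1], in its explicit form [8, Lemma 8], cannot hold for the loss (1). With failure probability $1/T$ and $|f|=O(\sqrt{\log T})$, that bound would give Bayesian regret $\widetilde O(\sqrt T)$, whereas the regret is $\Omega(T/\log^3T)$. The gap is the identification with a posterior sample. Our statement concerns the algorithms as specified, and does not apply to implementations that perturb the targets.

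Theorem 2 also uses a finite set of candidates, but that set is refined as $T$ grows. The refinement is what supplies the nearby inputs needed for exploration.

## 5 Related Works

Sampling by optimization from a random starting point was studied in [15], and exact versions with target noise appear in [11, 18]. Pearce et al. [19] computed the covariance without target noise and showed that it is too small. Dwaracherla et al. [9] studied the separate benefits of prior functions and bootstrapping. Phan et al. [20] showed that approximate posteriors can give TS linear regret.

The works closest to ours, after [8], are [16, 17]. Oliveira et al. [17] note the variance deficit of STO and argue that it leaves Bayesian regret rates unchanged on a finite domain. For the rule (2), Theorem 3(a) shows otherwise. Oliveira [16] proves sublinear regret for nonlinear anchored models on a finite domain, for a fixed realizable objective with a unique optimum. This is compatible with our lower bound, which comes from near ties whose size shrinks with $T$.

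With exact GP posteriors, square-root regret is known for squared exponential and sufficiently smooth Matérn priors [12, 23]. Those proofs use quadratic behavior at the optimum, which rough priors lack. Our bound on near-optimal sets is in the spirit of the Brownian estimates of [10, 25]. Takeno and Iwazaki [24] removed the uncertainty sampling stage from batch GP-TS in the frequentist setting. We also use the saturation argument of [2, 7], the change of measure of [13], and the comparison of Taylor coefficients of [6].

## 6 Conclusion

Random initialization explores efficiently when the model is rough, even though it does not sample the posterior. Several questions remain. Theorem 3(b) uses the corners of the cube, and we do not determine the threshold on domains without boundary. Theorem 4 does not cover growing scales. Our upper bounds assume a correctly specified prior, their logarithmic factors depend on $d$, and they need not be sublinear at the practical choice $\beta_t=1$.

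## A Auxiliary Results

We always have $\mathbb Ef^*\le\mathbb ER_T\le CT$, and $\mathbb Ef^*>0$. We may therefore assume that $T$ exceeds any fixed constant.

Let $\mathcal G_t$ be generated by $f$ and all randomness before query $t$. The new initialization is independent of $\mathcal G_t$. Given the available data, $f-\mu_t$ is a centered GP with covariance $\langle\phi(x),P_t\phi(x')\rangle$. Since $0\preceq P_t\preceq I$, the covariances of $f-\mu_t$ and $\xi_t$ are dominated by $k$. For $h\in\mathcal H$, we write $\langle f,h\rangle$ for the associated $\mathcal N(0,\|h\|^2)$ linear functional of $f$.

**Lemma 1.** *Let $(S,\varrho)$ be covered by $(D/r)^q$ balls of radius $r$ for every $r\le1$. Let $Z$ be a continuous centered GP on $S$ with $\mathrm{sd}(Z(x)-Z(x'))\le\varrho(x,x')$. For $n\ge2$, with probability at least $1-n^{-5}$,*
$$|Z(x)|\le C_{D,q}\sqrt{\log n}\,\big(\mathrm{sd}\,Z(x)+1/n\big)\qquad\text{for all }x.$$

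*Proof.* Cover $S$ by balls of radius $1/n$ and apply the Gaussian tail bound at their centers. Dudley's bound and the Borell–TIS inequality [1] bound the oscillation in each ball by $C\sqrt{\log n}/n$, with arbitrarily small polynomial failure probability. Take a union bound. ∎

**Lemma 2.** *For $g\sim\mathcal{GP}(0,k)$, $h\in\mathcal H$ with $\|h\|\le1$, and any measurable set $E$,*
$$\Pr(g+h\in E)\le e\Pr(g\in E)+e^{-1/(8\|h\|^2)}.$$

*Proof.* By the Cameron–Martin formula [5], the log density of the shifted law has distribution $\mathcal N(\|h\|^2/2,\|h\|^2)$ under that law. Split according to whether it exceeds $1$. ∎

**Lemma 3.** *If $n$ available observations lie within distance $r$ of $x$, then $\sigma_t^2(x)\le r^2+\sigma^2/n$. A set of diameter at most $\varepsilon/2$ receives at most $2\sigma^2/\varepsilon^2+B$ queries with $\sigma_t(x_t)>\varepsilon$.*

*Proof.* We have $\sigma_t^2(x)=\min_a\{\|\phi(x)-\sum_sa_s\phi(x_s)\|^2+\sigma^2\|a\|_2^2\}$. Put weight $1/n$ on the nearby observations. At the last of the counted queries, fewer than $2\sigma^2/\varepsilon^2$ observations in the set are available, and at most $B-1$ are pending. ∎

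**Lemma 4.** *Let $h$ vanish outside $U$. Stop a sequential algorithm after $T$ queries, or just before observing its $(n+1)$-th query in $U$. The Kullback–Leibler divergence between the stopped histories under objectives $f$ and $f+h$ is at most $n\|h\|_\infty^2/(2\sigma^2)$. Moreover, any two laws satisfy*
$$\mathsf Q(E)\ge\exp\!\Big(-\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2}{\mathsf P(E)}\Big).$$

*Proof.* The first claim is the chain rule. For the second, data processing gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(E)\log(1/\mathsf Q(E))-\log2$. ∎

## B Proof of Proposition 1

In both cases, connectedness provides points at every sufficiently small distance.

**Matérn kernels.** The spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$ [22], so the RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$. With $\delta=|x-x'|$, we have $\rho\asymp\delta^\nu$ for $\nu<1$ and $\rho\asymp\delta\sqrt{\log(e+1/\delta)}$ for $\nu=1$. This gives (R1).

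Let $\chi$ be smooth and supported in the Euclidean unit ball, with $\chi(0)=1$. By Fourier scaling, $\delta^\nu\chi((\cdot-z)/\delta)$ has bounded RKHS norm for $\delta\le1$. Taking $\delta=cr^{1/\nu}$, or $\delta=cr/\sqrt{\log(1/r)}$ when $\nu=1$, gives (R2).

**The NTK.** Write $\Theta(s)=\sum_j\Theta_js^j$ and $\mathcal K(s)=\sum_j\mathcal K_js^j$. We have $k_0(s)=1/2+\arcsin(s)/\pi$, $k_1'=k_0$ and $k_1(0)>0$. Hence every series in the recursion has nonnegative coefficients. The first and last terms of the expanded recursion for $\Theta$ are
$$s\prod_{l=1}^Lk_0(\mathcal K^{l-1}(s))=s\mathcal K'(s)\qquad\text{and}\qquad\mathcal K(s).$$
The series $\mathcal K^{L-1}$ has positive constant and linear coefficients, and $k_1$ has infinitely many positive coefficients. Therefore
$$0<(j+1)\mathcal K_j\le\Theta_j\qquad\text{for all }j\ge0. \tag{4}$$

In the product, the factor $l=1$ has odd coefficients of order $j^{-3/2}$. The factor $l=2$ has positive constant and linear coefficients, and the remaining factors have positive constant coefficients. Thus $\Theta_j\ge c(j+1)^{-3/2}$.

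On the sphere, the Matérn-$1/2$ kernel $e^{-|x-x'|}$ equals $E_1(s)+\sqrt{1-s}\,E_2(s)$ with $E_1,E_2$ entire. Its coefficients are therefore $O((j+1)^{-3/2})$. So $\Theta-ce^{-|x-x'|}$ is positive semidefinite, as in [6]. It follows that the Matérn-$1/2$ bumps have bounded norm in $\mathcal H$, that $\rho^2\ge c|x-x'|$, and that Gram matrices of distinct points are invertible.

Finally, $k_1(s)\ge s$ gives $\arccos\mathcal K^l\le\arccos s$. The recursion then yields $\Theta(1)-\Theta(s)\le C\arccos s$. Hence $\rho^2\asymp|x-x'|$, and (R1) and (R2) follow. ∎

## C Proof of Theorem 1

Put $\kappa=\kappa_0/\log^\ell T$. Bumps of radius $r\in[1/T,r_0]$ then satisfy $b(z)\ge\kappa r$. We first find an input at which the perturbation is large enough.

**Lemma 5.** *For every data set of at most $T$ points and every $z\in\mathcal X$, some $x\in\mathcal X$ satisfies*
$$\rho(x,z)+\sigma_t(x)+T^{-1/2}\le C\kappa^{-2}\tau_t(x).$$

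*Proof.* Let $n(r)$ count the available observations in $\mathbb B(z,r)$. Call $r$ *sparse* if $r^2n(r)\le\kappa^2\sigma^2/4$. Let $r$ be the largest sparse radius of the form $2^{-j}r_0$ with $j\ge0$. Since $n(\cdot)\le T$,
$$r\ge\min\{r_0,\ \kappa\sigma/(4\sqrt T)\}\ge1/T .$$

Take a point $z'$ at distance $r$ from $z$ and a bump $b$ from (R2). Since $b(z')=0$ and $\|b\|\le1$, we have $|b|\le2r$ on the ball. Therefore
$$\langle b,V_tb\rangle=\sum_sb(x_s)^2\le4r^2n(r)\le\kappa^2\sigma^2 .$$
The scalar inequality $v^2/(\sigma^2+v)^2\le v/(4\sigma^2)$ gives $(I-P_t)^2\preceq V_t/(4\sigma^2)$. Thus $\|b-P_tb\|\le\kappa/2$, and
$$\tau_t(z)+\tau_t(z')\ge\langle P_tb,\phi(z)-\phi(z')\rangle\ge b(z)-b(z')-\kappa r/2\ge\kappa r/2 .$$
Choose $x\in\{z,z'\}$ with $\tau_t(x)\ge\kappa r/4$.

If $r=r_0$, then $\sigma_t(x)\le Cr$. Otherwise $2r$ is not sparse, and Lemma 3 gives
$$\sigma_t^2(x)\le9r^2+\sigma^2/n(2r)\le25r^2/\kappa^2 .$$
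In both cases the left side of the claim is at most $Cr/\kappa$. ∎

Next we bound the size of the near-optimal set.

**Lemma 6.** *For $\eta\ge1/T$, the set $\{\Delta\le\eta\}$ is covered by $N_\eta$ balls of radius $\eta$, where $\mathbb EN_\eta\le C(\sqrt{\log T}/\kappa)^q$.*

*Proof.* Let $\lambda=(8q\log T)^{-1/2}$ and $r=4\eta/(\lambda\kappa)$. If $r>r_0$, it suffices to cover all of $\mathcal X$ using (R1). Otherwise, let $Z$ be a maximal set with pairwise distances greater than $\kappa r/2$. Then $|Z|\le CT^q$.

Call $z\in Z$ *active* if a point within distance $\kappa r/2$ of $z$ has $\Delta\le\eta$. The bump $b_z$ of radius $r$ is $1$-Lipschitz, so $\lambda b_z\ge\lambda\kappa r/2=2\eta$ at that point. Hence, for active $z$, all maximizers of $f+\lambda b_z$ lie in $\mathbb B(z,r)$. By Lemma 2,
$$\Pr(z\text{ is active})\le e\Pr\big(\text{all maximizers of }f\text{ lie in }\mathbb B(z,r)\big)+T^{-q}.$$
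By (R1), each point belongs to at most $C\kappa^{-q}$ of these balls. The expected number of active points is therefore at most $C\kappa^{-q}$. The neighborhood of radius $\kappa r/2=2\eta/\lambda$ around each is covered by $C\lambda^{-q}$ balls of radius $\eta$. ∎

The next lemma converts concentration and optimism into a regret bound. Put $s_t=\sigma_t+T^{-1/2}$.

**Lemma 7.** *Let $x_t$ maximize a random function $f_t$ over $\mathcal X'\subset\mathcal X$. Let $A\ge1$ and $p\ge2/T$. Suppose that for each $t$, outside a $\mathcal G_t$-measurable event of probability at most $C/T^2$,*

*(i) $\Pr(|f_t-f|\le As_t\text{ on }\mathcal X'\mid\mathcal G_t)\ge1-1/T$;*

*(ii) $\Pr(f_t(x_t)\ge f^*-AT^{-1/2}\mid\mathcal G_t)\ge p$.*

*Then $\mathbb ER_T\le Cp^{-1}(A\log T)^C(\sqrt T+B)$.*

*Proof.* Since $\Delta\le2\|f\|_\infty$, the exceptional events and the failures in (i) contribute $O(1)$ in total, by Cauchy–Schwarz. Define
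$$\mathcal U_t=\{x\in\mathcal X':\Delta(x)\le2As_t(x)\},\qquad \underline s_t=\inf_{\mathcal U_t}s_t,\qquad Y_t=s_t(x_t)\mathbf 1\{x_t\in\mathcal U_t\}.$$
If both events in (i) and (ii) occur, then $x_t\in\mathcal U_t$. This has conditional probability at least $p/2$, so $\underline s_t\le(2/p)\mathbb E[Y_t\mid\mathcal G_t]$.

On the event in (i), every $x\in\mathcal U_t$ satisfies $\Delta(x_t)\le3As_t(x)+As_t(x_t)$. If $x_t\notin\mathcal U_t$, the last term is less than $\Delta(x_t)/2$. Thus $\Delta(x_t)\le2AY_t+6A\underline s_t$ in either case, and
$$\mathbb ER_T\le\frac{14A}{p}\,\mathbb E\sum_tY_t+C .$$

Queries with $\sigma_t(x_t)\le T^{-1/2}$ contribute at most $2\sqrt T$ to the sum. Group the others by $\varepsilon<\sigma_t(x_t)\le2\varepsilon$, for $O(\log T)$ dyadic values $\varepsilon\in[T^{-1/2},C]$. A query in such a group with $Y_t>0$ has $Y_t\le3\varepsilon$ and $\Delta(x_t)\le6A\varepsilon$. These queries lie in $CA^qN_{6A\varepsilon}$ sets of diameter at most $\varepsilon/2$. By Lemma 3, the group contributes at most
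$$CA^qN_{6A\varepsilon}\,\varepsilon\,(2\sigma^2/\varepsilon^2+B)\le CA^qN_{6A\varepsilon}(\sqrt T+B).$$
Take expectations and apply Lemma 6. ∎

We now verify the hypotheses with $\mathcal X'=\mathcal X$. By Lemma 1, outside an event of probability $2T^{-5}$, all $x,x'$ satisfy
$$|f(x)-\mu_t(x)|\le C\sqrt{\log T}\,s_t(x),\qquad |f(x)-f(x')|\le C\sqrt{\log T}\,\big(\rho(x,x')+1/T\big). \tag{5}$$
Applying Lemma 1 to $\xi_t$ then gives (i) with $A=C\bar\beta\sqrt{\log T}$.

For (ii), condition on $\mathcal G_t$ and apply Lemma 5 at a maximizer of $f$. By (5), the resulting $x$ satisfies
$$f^*-\mu_t(x)\le C\kappa^{-2}\sqrt{\log T}\,\tau_t(x). \tag{6}$$
Since $f_t(x)\sim\mathcal N(\mu_t(x),\beta_t^2\tau_t^2(x))$, condition (ii) holds with $p=c\exp(-C\log T/(\kappa^4\beta^2))$. If $p\ge2/T$, Lemma 7 proves the theorem. Otherwise it follows from $\mathbb ER_T\le CT$. ∎

## D Proof of Theorem 2

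Write $\psi(x)=\nabla_\theta F(x;\theta_0)$. We use the following result.

**Proposition 2** ([3, Theorem 3.1])**.** *For unit vectors $x,x'$ and $\varepsilon,\delta\in(0,1/2)$, if $m\ge C_L\varepsilon^{-4}\log(1/\delta)$, then $|\langle\psi(x),\psi(x')\rangle-\Theta(x,x')|\le\varepsilon$ with probability at least $1-\delta$.*

We also need stability of the gradient. Such estimates are standard in NTK analyses such as [3], and we include a proof for this parametrization.

**Lemma 8.** *Fix a unit vector $x$, a radius $1\le R\le\sqrt m$ and a constant $c_1$. With probability $1-O(m^{-c_1})$, all $\theta$ with $\|\theta-\theta_0\|\le R$ satisfy*
$$\|\nabla_\theta F(x;\theta)-\psi(x)\|\le C\sqrt{\log m}\,(R^2/m)^{1/6}.$$

*Proof.* Put $\gamma=(R^2/m)^{1/3}$ and $w^l=\partial F/\partial h^l$. Let $D^l$ be the diagonal activation matrix, and put $\delta^l=\partial F/\partial z^l=\sqrt{2/m}\,D^lw^l$. At initialization, Gaussian and binomial concentration give
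$$\|W^l\|_{\rm op}\le3\sqrt m,\qquad \tfrac12\le\|h^l\|\le2,\qquad \#\{j:|z_j^l|\le\gamma\}\le Cm\gamma .$$
In particular, $\|\delta^l\|\le C$.

We claim that $\|w^l\|_\infty\le C\sqrt{\log m}$. This is clear for $l=L$. For $l<L$, condition on $h^l$, $z^{l+1}$ and the higher layers, which determine $\delta^{l+1}$. Homogeneity gives $\langle z^{l+1},\delta^{l+1}\rangle=F(x;\theta_0)$. Hence
$$w^l=(W^{l+1})^\top\delta^{l+1}=F(x;\theta_0)\,h^l/\|h^l\|^2+G,$$
where $G$ is conditionally a centered Gaussian vector with covariance at most $\|\delta^{l+1}\|^2I$. Gaussian tails for $G$ and $F(x;\theta_0)$ prove the claim.

Let a tilde denote evaluation at $\theta$. Forward induction gives $\|\tilde z^l-z^l\|\le CR$ and $\|\tilde h^l-h^l\|\le CR/\sqrt m$. So at most $Cm\gamma+CR^2/\gamma^2=O(m\gamma)$ activations change in each layer. Consequently,
$$\|\tilde\delta^l-\delta^l\|\le C\sqrt{\gamma\log m}+CR/\sqrt m+C\|\tilde\delta^{l+1}-\delta^{l+1}\|,$$
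with the last term absent for $l=L$. The blocks of the gradient are $\delta^l(h^{l-1})^\top$ and $h^L$. Since $R/\sqrt m\le\sqrt\gamma$, the lemma follows. ∎

**Lemma 9.** *Condition on $\mathcal G_t$ and suppose that all available observations satisfy $|y_s|\le C\sqrt{\log T}$. There are standard normal variables $Z_x$ such that, with probability at least $1-T^{-2}$,*
$$|f_t(x)-\mu_t(x)-\beta_t\tau_t(x)Z_x|\le T^{-1/2}\qquad\text{for all }x\in\mathcal X_T .$$

*Proof.* All estimates below hold simultaneously on $\mathcal X_T$ by a union bound. By Proposition 2, the empirical kernel $\langle\psi(x),\psi(x')\rangle$ is within $T^{-3}$ of $\Theta$.

*The initial function.* Let $g(x)=F(x;\theta_0)+\langle\psi(x),\theta_0'\rangle$. Since $\sigma^2\|a(x)\|_2^2\le\sigma_t^2(x)$, we have $\|a(x)\|_1\le C\sqrt T$. Split $\psi(x)-\sum_sa_s\psi(x_s)$ into its output-layer block $\psi_1$ and its remaining block $\psi_2$. Then $\|\psi_1\|^2+\|\psi_2\|^2=\tau_t^2(x)+O(T^{-2})$, and
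$$g(x)-\sum_sa_sg(x_s)=\langle\psi_1,W^{L+1}\rangle+\langle\psi_2,\theta_0'\rangle=\|\psi_1\|Z_1+\|\psi_2\|Z_2 .$$
The block $\psi_1$ depends only on the hidden weights, and $\theta_0'$ is independent of $\theta_0$. So $Z_1,Z_2$ are independent standard normals given the hidden weights.

Put $v=\min\{\|\psi_1\|^2,\tau_t^2(x)\}$. Define a standard normal $Z_x$ by $\tau_t(x)Z_x=\sqrt v\,Z_1+\sqrt{\tau_t^2(x)-v}\,Z_2$. Then
$$g(x)-\sum_sa_sg(x_s)=\tau_t(x)Z_x+\widetilde O(1/T). \tag{7}$$
The same decomposition with $a=0$ gives $|g|\le C\sqrt{\log T}$. Thus the initial residuals $e_s=y_s-\beta_tg(x_s)$ are bounded by some $Y=\widetilde O(1)$, which we take to be at least $1$.

*Training.* Use the coordinates $u=\beta_t(\theta-\theta_0)$, in which the step size is $T^{-2}$. Let $\mathcal L$ be the loss (1), and let
$$\mathcal L_0(u)=\sum_s\big(e_s-\langle\psi(x_s),u\rangle\big)^2+\sigma^2\|u\|^2 .$$
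Its minimizer satisfies $\|u^*\|\le\sqrt T\,Y/\sigma$. Set $R=3\sqrt T\,Y/\sigma$. On the ball $\|u\|\le R$, Lemma 8 bounds the change in the model's gradient by $\varepsilon=\widetilde O(T^{-13/6})$. The linearization error is therefore at most $R\varepsilon$, and $\|\nabla\mathcal L-\nabla\mathcal L_0\|\le CTR\varepsilon$.

The loss $\mathcal L_0$ is $2\sigma^2$-strongly convex and $CT$-smooth. By induction, the iterates stay in the ball and satisfy
$$\|u_n-u^*\|\le(1-2\sigma^2T^{-2})^n\|u^*\|+CTR\varepsilon .$$
After at least $T^3$ steps, $f_t(x)=\beta_tg(x)+\langle\psi(x),u^*\rangle+\widetilde O(T^{-2/3})$.

*Replacing the kernel.* Mark empirical kernel quantities by a hat, and put $\alpha=(\hat{\mathbf K}+\sigma^2I)^{-1}e$. Then $\|\alpha\|_1\le TY/\sigma^2$, and
$$\langle\psi(x),u^*\rangle-a^\top e=(\hat{\mathbf k}-\mathbf k)^\top\alpha-a^\top(\hat{\mathbf K}-\mathbf K)\alpha=\widetilde O(T^{-3/2}).$$
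Combine this with (7) and $a^\top y=\mu_t(x)$. ∎

We finish by applying Lemma 7 with $\mathcal X'=\mathcal X_T$. Condition (i) follows from (5), Lemma 9 and a union bound over the $Z_x$. For (ii), move the point of Lemma 5 to its nearest neighbor in $\mathcal X_T$. This changes $\rho$, $\sigma_t$ and $\tau_t$ by at most $1/T$, whereas $\tau_t\ge c/\sqrt T$ at that point. Thus (6) still holds, and Lemma 9 gives (ii) with a constant $p$. ∎

## E Proof of Theorem 3

**Setup.** In case (a), choose two points $o_1,o_2$. Put $U_i=\{o_i\}$ and let $u_i\in\mathcal H$ be the indicator of $o_i$.

In case (b), let $o_1=(0,\dots,0)$, $o_2=(1,\dots,1)$, $U_1=[0,1/4]^d$ and $U_2=[3/4,1]^d$. Choose smooth $u_i:\mathcal X\to[0,1]$ with $u_i(o_i)=1$ that vanish outside $U_i$. Let $D_j$ denote the inward derivative, which is $\partial_j$ on $U_1$ and $-\partial_j$ on $U_2$. Fix $\alpha>0$ with $2\alpha<\min\{1,\nu-1\}$. By the spectral representation, $\partial_j\phi$ is $2\alpha$-Hölder for the Euclidean distance. Hence $\mathcal H$ embeds in $C^{1,\alpha}$, and $\|f\|_{C^{1,\alpha}}$ has Gaussian tails.

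Let $S_\varepsilon$ be the set of objectives that attain their maximum at $o_1$ or $o_2$ and satisfy $|f(o_1)-f(o_2)|\le\varepsilon$. In case (b), require also that $D_jf\le-1$ on $U_1\cup U_2$ for every $j$. For small $\varepsilon$,
$$\Pr(f\in S_\varepsilon)\ge c\varepsilon. \tag{8}$$
To see this, write $f=f^0+Zw_0$, where $Z=f(o_1)-f(o_2)$ is independent of $f^0$ and $w_0\in\mathcal H$ is fixed. The RKHS of $f^0$ is $\{h\in\mathcal H:h(o_1)=h(o_2)\}$. It contains $u_1+u_2$ in case (a), and $4(\sum_j(x_j-1/2))^2$ in case (b). Every neighborhood of this function, in $C^1$ for case (b), has positive probability for $f^0$ [5]. A small neighborhood together with $|Z|\le\varepsilon$ gives (8).

Set $A=C_0\bar\beta\sqrt{\log T}$ with $C_0$ large. If $A>T/2$ the claimed bounds are trivial, so assume otherwise. Let $\mathcal E$ be the event that, for all $t\le T$ and $i=1,2$,
$$|y_t|\le A,\qquad |\langle v_t,u_i\rangle|\le A, \tag{9}$$
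and, in case (b), for all $x$ and $j$,
$$\|f_t\|_{C^{1,\alpha}}\le A,\qquad |\partial_jf_t(x)-\partial_jf(x)|\le A\|P_t^{1/2}\partial_j\phi(x)\|+\tfrac12. \tag{10}$$
We have $\Pr(\mathcal E^c)\le CT^{-4}$. For (9), use Gaussian tails and the identity
$$\langle v_t,u_i\rangle=\langle f,u_i\rangle-\langle f-\mu_t,u_i\rangle-\beta_t\langle g_t,(I-P_t)u_i\rangle .$$
For (10), write $f_t=f-(f-\mu_t)+\beta_t\xi_t$. The first inequality follows from covariance domination, and the second from Lemma 1 applied to the derivatives.

Let $N$ count the queries in $(U_1\cup U_2)\setminus\{o_1,o_2\}$. It is zero in case (a). The next lemma shows that it is also small in case (b).

**Lemma 10.** *For $f\in S_\varepsilon$, we have $\mathbb E[N\mathbf 1_{\mathcal E}\mid f]\le A^C$.*

*Proof.* We show that a small shift of the initialization turns any counted query into an informative one. Condition on $\mathcal G_t$, and suppose that (10) holds and that $x_t\in U_i\setminus\{o_i\}$. Some coordinate $j$ of $x_t$ lies in $(0,1)$, so $D_jf_t(x_t)=0$. Since $D_jf(x_t)\le-1$, inequality (10) gives
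$$\langle D_j\phi(x_t),P_tD_j\phi(x_t)\rangle\ge1/(4A^2).$$
By Hölder continuity, a fixed net of $U_i$ of size $A^C$ contains a point $y$ with
$$\langle D_j\phi(x_t),P_tD_j\phi(y)\rangle\ge1/(8A^2).$$

Shift $g_t$ by $D_j\phi(y)/(\beta_tA)$, which has norm at most $C/A$. By (3), this adds $w=P_tD_j\phi(y)/A$ to $f_t$, where
$$D_jw(x_t)\ge1/(8A^3),\qquad \|w\|_{C^{1,\alpha}}\le C,\qquad |w(x)|\le C\sigma_t(x).$$
Move inward from $x_t$ along coordinate $j$ by $\delta=cA^{-4/\alpha}$. This increases $f_t+w$ by at least
$$\frac{\delta}{8A^3}-(A+C)\delta^{1+\alpha}\ge\frac{\delta}{16A^3}.$$
Choose $\omega=c\delta/A^3$ so that $|w|<\delta/(32A^3)$ on $\{\sigma_t\le\omega\}$. If $\sigma_t(x_t)\le\omega$, then $f_t+w$ exceeds $f_t(x_t)+\delta/(32A^3)$ at the new point, and stays below this value on $\{\sigma_t\le\omega\}$. So every maximizer of $f_t+w$ has $\sigma_t>\omega$.

Apply Lemma 2 to each choice of $(i,j,y)$. The conditional probability that (10) holds and that $x_t$ is counted by $N$ is at most
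$$A^C\big(\Pr(\sigma_t(x_t)>\omega\mid\mathcal G_t)+e^{-cA^2}\big).$$
By Lemma 3, at most $C\omega^{-d-2}\le A^C$ queries have $\sigma_t(x_t)>\omega$. Also $Te^{-cA^2}\le1$ for large $C_0$. Sum over $t$. ∎

Let $p_0$ be the probability that a standard normal variable is below $-24$. In case (a), put $N_0=0$. In case (b), use Markov's inequality to choose $N_0=A^C$ with $\Pr(N>N_0,\ \mathcal E\mid f)\le p_0/4$. Define
$$\Lambda=\sigma^2A+2AN_0,\qquad n=\lceil\Lambda^2/\sigma^2\rceil,\qquad \varepsilon=\sigma/\sqrt n,\qquad n_1=2n+N_0 .$$
Then $\Lambda/n\le\varepsilon\le1/A$ and $n_1\le Cn$. We will prove $\mathbb ER_T\ge cT/n$. This is trivial if $T<2n_1$, so assume $T\ge2n_1$. By (8) and Markov's inequality, the set
$$S'=\{f\in S_\varepsilon:\Pr(\mathcal E^c\mid f)\le1/T\}$$
has prior probability at least $c\varepsilon$.

**Lemma 11.** *For every $f\in S'$, with conditional probability at least $p_0/2$, one of $U_1,U_2$ receives at most $n_1$ queries.*

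*Proof.* Draw the observation noises at each $o_i$ in advance, and let $\Xi_i(l)$ be the sum of the first $l$. The optimality condition for (2), tested against $u_i$, reads
$$\sum_{s<t}u_i(x_s)\big(y_s-f_t(x_s)\big)=\sigma^2\langle v_t,u_i\rangle .$$
Suppose that $o_i$ has been queried $l\ge1$ times. On $\mathcal E\cap\{N\le N_0\}$, it follows that
$$|f_t(o_i)-f(o_i)-\Xi_i(l)/l|\le\Lambda/l. \tag{11}$$
Doob's inequality for the reverse martingale $\Xi_i(l)/l$ gives
$$\Pr\Big(\sup_{l\ge n}|\Xi_i(l)|/l>4\varepsilon\Big)\le1/16 .$$

For $\{i,j\}=\{1,2\}$, let $H_i$ be the event that all of the following hold:

- both points receive $n$ queries by time $T$, and $o_i$ is the later to do so;
- $|\Xi_i(n)|\le4\varepsilon n$;
- $|\Xi_j(l)|\le4\varepsilon l$ for all $l\ge n$.

Let $H_0$ be the event that some $o_i$ receives fewer than $n$ queries. These three events are disjoint and have total probability at least $7/8$.

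The event $H_i$ is independent of the noises numbered $n+1,\dots,2n$ at $o_i$. With probability $p_0$, their sum is at most $-24\varepsilon n$, so that $\Xi_i(2n)/(2n)\le-10\varepsilon$. Whenever $o_i$ then has exactly $2n$ observations, (11) gives
$$f_t(o_i)\le f(o_i)-9\varepsilon\le f(o_j)-8\varepsilon,\qquad f_t(o_j)\ge f(o_j)-5\varepsilon .$$
Thus $o_i$ is never queried again. The required probability is at least $7p_0/8-p_0/4-1/T\ge p_0/2$. ∎

By Lemma 11, there are an index $i$ and a set $S''\subset S'$ of prior probability at least $c\varepsilon$ with the following property. For each $f\in S''$, the set $U_i$ receives at most $n_1$ queries with probability at least $p_0/4$.

Let $h=2\varepsilon u_i$. Since $n_1\varepsilon^2\le C$, Lemma 4 shows that this event has probability at least $c$ under the objective $f+h$. For that objective, every query outside $U_i$ costs at least $\varepsilon$. Its expected regret is therefore at least $c\varepsilon T$. Finally, Lemma 2 gives
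$$\Pr(f\in S''+h)\ge e^{-1}\big(\Pr(f\in S'')-e^{-c/\varepsilon^2}\big)\ge c\varepsilon .$$
Hence $\mathbb ER_T\ge c\varepsilon^2T\ge cT/n$. We have $n\le CA^2$ in case (a) and $n\le A^C$ in case (b). ∎

## F Proof of Theorem 4

In this section, constants may depend on $\beta$. The algorithm does not depend on $T$, so we consider one infinite run. Formula (3) still holds. Let $\hat\tau_t^2(x)$ be the variance of $\xi_t(x)$. By (4), we have $\mathcal K\preceq\Theta$, so $\hat\tau_t\le\sigma_t$ and Lemma 1 applies to $\xi_t$. Also by (4), all polynomials belong to the RKHSs of both kernels.

We first show that, with constant probability, the algorithm finds an input much better than a fixed region $U$.

**Lemma 12.** *There are a ball $U$ and constants $M,r_1,t_0,p_1>0$ such that, with probability at least $p_1$:*

*(a) $\|f\|_\infty\le M$, and $f\le1$ on $U$;*

*(b) $|\mu_t(x)-f(x)|\le1$ for all $t,x$ with $\sigma_t(x)\le r_1$;*

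*(c) $\max f_t\ge5$ for all $t\ge t_0$.*

*Proof.* By (R2), some element of $\mathcal H$ equals $11$ at a point $z_0$ and vanishes on a ball $U$. With a positive probability, which we call $4p_1$, the objective is uniformly within $1$ of this element. Then $f(z_0)\ge10$ and $f\le1$ on $U$.

The norm $\|f\|_\infty+\sup|f(x)-f(x')|/\rho(x,x')^{1/2}$ is integrable. By Jensen's and Doob's inequalities, there is an $M$ that bounds this norm for $f$ and all $\mu_t$, except with probability $p_1$.

Take an $r_1$-net of size $Cr_1^{-q}$. For a net point $y$, consider the first time that $\sigma_t(y)\le2r_1$. The posterior error at that time is a centered Gaussian with standard deviation at most $2r_1$. By Doob's $L^{q+1}$ inequality, $|\mu_t(y)-f(y)|$ exceeds $1/2$ at that or a later time with probability at most $Cr_1^{q+1}$. Choose $r_1$ so small that the union bound is at most $p_1$ and $2M\sqrt{r_1}\le1/2$. Since $\sigma_t$ is $1$-Lipschitz, (b) follows.

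The events so far hold together with probability at least $2p_1$. We show that, almost surely on their intersection, $\max f_t\ge5$ for all large $t$. This yields a suitable $t_0$.

By Lemma 1 with $n=t$, the Borel–Cantelli lemma and (b), for all large $t$,
$$\sigma_t(x)\le1/\log t\quad\Longrightarrow\quad|f_t(x)-f(x)|\le2. \tag{12}$$
Next, $\Pr(f_t(z_0)\ge9\mid\mathcal G_t)\ge c$ for every $t$. If $\sigma_t(z_0)\le r_1$, this follows from (b) and symmetry. Otherwise, fix a polynomial $w$ with $\|\phi(z_0)-w\|\le r_1/2$, obtained by truncating the series for $\Theta$. Writing $\|w\|_{\mathcal K}$ for its norm in the RKHS of $\mathcal K$,
$$\sigma_t^2(z_0)\le\langle w,P_t\phi(z_0)\rangle+\tfrac{r_1}{2}\sigma_t(z_0)\le\|w\|_{\mathcal K}\,\hat\tau_t(z_0)+\tfrac12\sigma_t^2(z_0).$$
So $\hat\tau_t(z_0)\ge c$, and the claim follows from $\mu_t(z_0)\ge-M$.

By the martingale strong law, at least $ct$ rounds $s\in[t/2,t)$ have $f_s(x_s)\ge9$ when $t$ is large. By Lemma 3, all but $(\log t)^C$ of them have $\sigma_s(x_s)\le1/\log t$, and these satisfy $f(x_s)\ge7$ by (12). At least $t/(\log t)^C$ of these queries lie in one set of diameter at most $1/(2\log t)$. At any of them, Lemma 3 gives $\sigma_t\le1/\log t$, and (12) gives $f_t\ge5$. ∎

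We next show that part of $U$ receives very few queries. Fix an integer $J$. Constants without a subscript do not depend on $J$.

By (4), $\mathcal K\preceq\sum_{j<J}\mathcal K_js^j+\Theta/J$. The finite sum equals $\sum_{w\in\mathcal W}w(x)w(x')$ for a finite family $\mathcal W$ of polynomials. Hence
$$\hat\tau_t^2(x)\le\sum_{w\in\mathcal W}(P_tw)(x)^2+\sigma_t^2(x)/J. \tag{13}$$
The Sherman–Morrison formula gives
$$\langle w,(P_t-P_{t+1})w\rangle=\frac{(P_tw)(x_t)^2}{\sigma^2+\sigma_t^2(x_t)}.$$
Telescoping, we obtain
$$\sum_{t\ge1}\sum_{w\in\mathcal W}(P_tw)(x_t)^2\le C_J. \tag{14}$$

Let $r=c_2\sqrt{J/\log T}$ for a small constant $c_2$, and take $T$ large in terms of $J$. Intersect the event of Lemma 12 with the event that $|\xi_t|\le C\sqrt{\log T}(\hat\tau_t+1/T)$ for all $t\le T$. By Lemma 1, the intersection has probability at least $p_1/2$.

On this event, consider a query $x_t\in U$ with $t\ge t_0$ and $\sigma_t(x_t)\le r$. It has $\mu_t(x_t)\le2$ and $f_t(x_t)\ge5$, so $\hat\tau_t^2(x_t)\ge c/\log T$. For small $c_2$, the sum in (13) is then at least $c/(2\log T)$. By (14), there are at most $C_J\log T$ such queries.

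The ball $U$ contains $c/r$ disjoint balls of radius $r/4$, centered at distances $r,2r,\dots$ from its center. By Lemma 3, each receives at most $C/r^2$ queries with $\sigma_t(x_t)>r$. For at least half of these balls, the total number of queries is therefore at most
$$n_2=\lceil t_0+C/r^2+C_Jr\log T\rceil\le\frac{C\log T}{J}.$$
By averaging, there is a fixed ball $U'=\mathbb B(z,r/4)$ with
$$\Pr\big(\|f\|_\infty\le M,\ U'\text{ receives at most }n_2\text{ queries}\big)\ge p_1/4. \tag{15}$$

Finally, we hide a peak in $U'$. Rescale its bump to a function $h$ with $h(z)=2M+1$. Then $\|h\|\le C/r$ and $\|h\|_\infty\le C$. Stop the history as in Lemma 4, with $U'$ and $n_2$. Let $\mathsf Q$ be the joint law of $f$ and this history, and let $\mathsf P$ be the joint law of $f+h$ and the same history. The Cameron–Martin formula and Lemma 4 give
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{\|h\|^2}{2}+\frac{n_2\|h\|_\infty^2}{2\sigma^2}\le\frac{C\log T}{J}.$$

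Let $E$ be the event that the first coordinate is uniformly within $M$ of $h$, and that $U'$ receives at most $n_2$ queries. By (15), $\mathsf P(E)\ge p_1/4$. Lemma 4 then gives $\mathsf Q(E)\ge cT^{-C/J}$. On $E$, the objective is at least $M+1$ at $z$ and at most $M$ outside $U'$. Therefore
$$\mathbb ER_T\ge c\,T^{-C/J}(T-n_2)$$
for all large $T$. Since $J$ is arbitrary, the theorem follows. ∎
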